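# Loss of Enclosed Wells in the Euler–Maruyama Discretization of Hybrid Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid dynamics of Engquist, Ren and Yang can cross energy barriers exponentially faster than overdamped Langevin dynamics. We ask how much of this gain survives in its fixed-step Euler–Maruyama implementation. The dimension and the interface are fixed, and the potential is smooth, with bounded Hessian and with gradient bounded away from zero outside the interface. Let the temperature $\varepsilon$ and the step size tend to zero, and suppose that the energy level resolved by the scheme is a regular value. We prove that the weight of a well enclosed by a higher barrier, relative to that of a well connected to the interface, is too small by a factor of exact order
$$\log(1/\varepsilon)\cdot\log\log(1/\varepsilon)\cdot\log\log\log(1/\varepsilon)\cdots .$$
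For radial double wells whose switching level lies between the energy at the origin and the saddle energy, we then find the optimal exponent of the number of steps needed to estimate the odds of the two wells. Over all small step sizes, it is the full Arrhenius barrier. A Metropolis correction lowers it to the exponent of the continuous hybrid dynamics.

## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a potential and $\varepsilon>0$ a temperature. We consider the problem of sampling the Gibbs distribution
$$\pi(x)=Z^{-1}e^{-F(x)/\varepsilon}$$
when $F$ has several wells and $\varepsilon$ is small. Overdamped Langevin dynamics is slow in this regime. To leave a well with minimum $F_g$ through a saddle at height $H$, it needs a time of exponential order $e^{(H-F_g)/\varepsilon}$.

One remedy is a diffusion coefficient proportional to $1/\pi$, which speeds the process up on the barriers [3, 9, 13]. Engquist, Ren and Yang [4] use this coefficient, without drift, inside an interface on which $F=F_0$, and use Langevin dynamics outside. For a radial double well they show that the mean transition time to the lower well has exponent $F_0-F_g$, whatever the height of the saddle. They implement the dynamics by the Euler–Maruyama scheme with a fixed step size $\eta$.

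Difficulties with such discretizations have been noticed before. Baptista and Zahm [1] observe that the mean and covariance of an Euler step for a related diffusion explode between modes, and they design another integrator. Euler schemes can be transient or divergent when the coefficients grow quickly at infinity [7, 14], and fast growth of the proposal variance destroys geometric ergodicity of Metropolis chains [10]. Metropolis corrections for state-dependent diffusions are used in [9, 13, 15]. Time-change implementations appear in [2] and in the revised version of [3], which counts steps for a scheme with fixed spatial increments and variable holding times. These results do not decide how the scheme of [4] performs. Its diffusion coefficient is bounded, and under our assumptions it is ergodic. Its long jumps start from a set of exponentially small Gibbs mass, so they might be harmless.

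In this work we determine their effect on the invariant law. The scheme takes short steps below the energy $L\approx F_0+\varepsilon\log(1/\eta)$ and long steps above it. Suppose that $L$ is a regular value of $F$. We show in Theorem 3.5 that a well cut off from the interface by $\{F>L\}$ loses weight against a well that is not cut off. The loss is of exact order
$$\Lambda(\varepsilon):=\ell\cdot\log\ell\cdot\log\log\ell\cdots,\qquad \ell:=\log(1/\varepsilon),\tag{1.1}$$
where the product stops before the first factor that is at most $1$.

The cause is a cascade of overshoots. An uphill step exponentiates the length of the next step, so the step lengths grow like a tower. They usually skip the scale of order one, which is the scale needed to land in an enclosed well. The particle is then thrown far outside the interface, and on its return it can reach only the wells that are not cut off.

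This gives a lower bound on the number of steps needed to estimate the odds of two wells within a constant factor, even from an exact initial sample (Theorem 4.1). For the radial double well, with $F(0)<F_0<H$, the optimal exponent over all small step sizes is exactly $H-F_g$ (Theorem 4.2). Hence no tuning of the step size retains any of the exponential gain. With a Metropolis correction the optimal exponent is exactly $F_0-F_g$ (Theorem 4.3). All of this is consistent with the continuous-time results of [4].

Section 2 describes the scheme. Section 3 analyzes the cascade and the invariant law. Section 4 compares step counts, and Section 5 discusses the scope of the results.

## 2 The discrete hybrid sampler

### 2.1 Setting

Let $\Omega_-\subset\mathbb R^d$ be a bounded connected open set with smooth boundary $\Gamma$. If $d\ge2$, we assume that $\Gamma$ is connected. Put $\Omega_+=\mathbb R^d\setminus\Omega_-$. Throughout, we assume the following.

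* **(F-a)** $F\in C^\infty(\mathbb R^d)$, and its Hessian is bounded.
* **(F-b)** $F=F_0$ on $\Gamma$, $F\ge F_0$ on $\Omega_+$, and $\inf_{\Omega_+}|\nabla F|>0$.

This is the outermost-interface convention of [4, Section 4], in which $F$ may exceed $F_0$ inside $\Omega_-$. Following the gradient flow shows that $F$ grows at least linearly, so $Z<\infty$. The scheme is
$$X_{n+1}=X_n-\eta\,1_{\Omega_+}(X_n)\nabla F(X_n)+\sigma(X_n)\xi_n,\qquad 
\sigma^2=\begin{cases}2\eta\varepsilon\, e^{(F-F_0)/\varepsilon}&\text{in }\Omega_-,\\ 2\eta\varepsilon&\text{in }\Omega_+,\end{cases}\tag{2.1}$$
with independent standard Gaussian vectors $\xi_n$. We write $P$ for its kernel and $p(x,y)$ for its transition density. Note that $\pi\sigma^2$ is constant in $\Omega_-$.

For $L\ge F_0$ let $D_L=\{x\in\Omega_-:F(x)<L\}$. A component of $D_L$ is *outer* if its closure meets $\Gamma$, and *enclosed* otherwise. A *well* is a nonempty compact set $A$ with $\min_AF<\min_{\partial A}F$. It is outer (respectively enclosed) at level $L$ if it lies in the union of the outer (respectively enclosed) components of $D_L$.

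All asymptotic statements refer to sequences along which $\varepsilon\to0$ and $\eta\to0$. Positive constants $c,C$ do not depend on $\varepsilon$ or $\eta$, and $a\asymp b$ means $cb\le a\le Cb$. A quantity is *negligible* if it is $O(e^{-M/\varepsilon})$ for every $M$.

We call a point $x$ *tame* if $\sigma(x)^2\le\max\{\varepsilon^2,2\eta\varepsilon\}$. All points of $\Omega_+$ are tame. At tame points $\sigma^2/\varepsilon\to0$ uniformly. Therefore the probability that $|\sigma\xi|\ge c$ is negligible, and so is the density of $\sigma\xi$ on that set. By (F-a), for each compact $K\subset\Omega_-$ and small $\eta$,
$$\eta|\nabla F(x)|\le\tfrac12\operatorname{dist}(x,K),\qquad x\in\Omega_+.\tag{2.2}$$

### 2.2 Basic properties of the scheme

Let $\gamma=\sigma^2$ in $\Omega_-$ and $\gamma=\eta|\nabla F|^2$ in $\Omega_+$.

**Lemma 2.1.** *Let $O\Subset\Omega_-$ be an open ball. There is a smooth $V\ge0$ with bounded Hessian, independent of $\varepsilon$ and $\eta$, such that for small $\varepsilon,\eta$ and every tame $x$,*
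$$PV(x)-V(x)\le-c\gamma(x)+C\gamma(x)1_O(x),\qquad \operatorname{Var}_xV(X_1)\le C\gamma(x).$$

*Proof.* We use a construction of Fursikov and Imanuvilov [5]. Perturb $F$ on a compact subset of $\Omega_-$ to obtain a Morse function. Move its finitely many critical points into $O$ by a diffeomorphism compactly supported in $\Omega_-$. The resulting function $\Phi$ equals $F$ near $\Omega_+$ and satisfies $|\nabla\Phi|\ge c$ outside $O$.

Let $V=\psi(\Phi)$, where $\psi\ge0$ is smooth, $\psi'>0$, $\psi''=-M\psi'$ on $\Phi(\overline{\Omega_-})$, and $\psi$ is affine for large arguments. For large $M$,
$$\Delta V=\psi'(\Phi)\big(\Delta\Phi-M|\nabla\Phi|^2\big)\le-c\quad\text{on }\overline{\Omega_-}\setminus O.$$
Taylor's formula gives $PV-V=\sigma^2(\frac12\Delta V+o(1))$ at tame points of $\Omega_-$. On $\Omega_+$ it gives
$$PV-V\le-c\eta|\nabla F|^2+C(\eta^2|\nabla F|^2+\eta\varepsilon).$$
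This proves the first inequality. The Gaussian Poincaré inequality gives the second:
$$\operatorname{Var}_xV(X_1)\le\sigma^2\,\mathbb E_x|\nabla V(X_1)|^2\le C\sigma^2(1+|\nabla F|^2)\le C\gamma.\qquad\square$$

The density $p$ is locally bounded below, so compact sets are small. By Lemma 2.1 and Foster's criterion, the chain is positive Harris recurrent for small $\varepsilon,\eta$. It has a unique invariant probability $\mu$, and time averages of bounded functions converge almost surely to their $\mu$-averages from every starting point. We also use the comparison theorem: if $V,f,g\ge0$ are finite and $PV\le V-f+g$, then $\mu(f)\le\mu(g)$. See [12, Chapters 11, 14 and 17] for these facts.

## 3 Overshoot cascade and the invariant law

In this section we assume:

* **(L)** $F_0+\varepsilon\log(1/\eta)\to L$, where $F_0\le L<\max_{\overline{\Omega_-}}F$ and $L$ is a regular value of $F$ in $\Omega_-$.

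Step sizes polynomial in $\varepsilon$ correspond to $L=F_0$.

### 3.1 The unresolved region

Put
$$L_\varepsilon=F_0+\varepsilon\log\frac{\varepsilon}{2\eta},\qquad T(x)=\frac{F(x)-L_\varepsilon}{2\varepsilon}.$$
Then $L_\varepsilon\to L$, and $\sigma=\varepsilon e^{T}=e^{T-\ell}$ in $\Omega_-$.

Fix $\rho_0>0$ so small that $\mathcal C=\{x\in\Omega_-:\operatorname{dist}(x,\Gamma)\le3\rho_0\}$ is a smooth collar on which $F<F_0$. Then fix $\rho_1>0$ such that $|\nabla F|\ge c$ on $\Omega_-\cap\{|F-L|\le4\rho_1\}$, and $F<L-4\rho_1$ at the points of $\mathcal C$ with $\operatorname{dist}(x,\Gamma)\ge\rho_0$. Define
$$B=\{x\in\Omega_-\setminus\mathcal C:T(x)\ge0\},\qquad S=\Omega_-\setminus B.$$
Every point outside $B$ is tame, and $\operatorname{dist}(B,\mathcal C)\ge c$.

The level sets $\{F=z\}\cap(\Omega_-\setminus\mathcal C)$ with $|z-L|\le3\rho_1$ form a compact family of smooth hypersurfaces. In particular, $B$ satisfies interior and exterior ball conditions uniformly in $\varepsilon$. Each of these level sets has area at most $CR^{d-1}$ in any ball of radius $R$. The coarea formula therefore gives
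$$P\big(x,B\cap\{T\le2\ell\}\big)\le C\ell\,\varepsilon/\sigma(x),\qquad x\in B.\tag{3.1}$$

Let $\alpha(dy)=1_B(y)\int_{B^c}\mu(dx)P(x,dy)$ be the stationary entrance measure of $B$, and let $\beta=\alpha(B)$. Write $P_B$ for the kernel killed on leaving $B$.

**Lemma 3.1.** *There is $p_0>0$ such that $P(x,B^c)\ge p_0$ for all $x\in B$. Moreover,*
$$\mu|_B=\sum_{n\ge0}\alpha P_B^n,\qquad \mu(B)\asymp\beta\ge e^{-C/\varepsilon},\qquad \alpha\{T>t\}\le C\beta e^{-ct}\quad(t\ge0).$$

*Proof.* For $x\in B$ we have $\operatorname{dist}(x,\partial B)\le C\varepsilon T(x)\le C\sigma(x)$. The set $B^c$ fills a fixed fraction of every ball centered on $\partial B$, by the exterior ball condition and the boundedness of $B$. This gives $p_0$. Iterating $\mu|_B=\alpha+\mu|_BP_B$ gives the series and $\beta\le\mu(B)\le\beta/p_0$.

Apply Lemma 2.1 with a ball $O\Subset\Omega_-\cap\{F>L\}$, so that $O\subset B$. We have $\gamma\ge e^{-C/\varepsilon}$ everywhere and $PV\le e^{C/\varepsilon}$ on $B$. The comparison theorem gives $\mu(B)\ge e^{-C/\varepsilon}$.

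It remains to prove the tail bound. Entrances from points within distance $\rho_0$ of $\Omega_+$ have negligible mass. They can be ignored, since $T\le C/\varepsilon$ on $B$ and $\beta\ge e^{-C/\varepsilon}$. Any other $x\notin B$ has $\sigma=\sigma(x)\le\varepsilon$. Put $a=\operatorname{dist}(x,B)/\sigma$. An interior ball of radius $\sigma$ at the nearest point of $B$ gives
$$P(x,B)\ge ce^{-(a+2)^2/2}.$$
To land in $B\cap\{T>t\}$, a step must have length at least $a\sigma+c_0\varepsilon t\ge R\sigma$, where $R=a+c_0t$. This has probability at most $C(1+R)^de^{-R^2/2}$. If $c_0t\ge4$, then $R^2-(a+2)^2\ge2R$. The ratio of the two probabilities is then at most $C(1+R)^de^{-R}\le Ce^{-c_0t/2}$. Integrating over $x$ completes the proof. $\square$

### 3.2 A scalar model of the cascade

Near $\partial B$, one step changes $T$ by approximately $\frac12|\nabla F|e^T$ times a standard normal variable. We first study this recursion on its own. Define
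$$w(t)=1\quad(t\le\tfrac12),\qquad w(t)=\frac{w(\log t)}{2t}\quad(t>\tfrac12),\qquad \overline w(t)=\int_t^\infty w(u)\,du.$$

The function $w$ is locally Lipschitz and nonincreasing. Almost everywhere on $(\frac12,\infty)$, the function $\lambda=-(\log w)'$ satisfies $\lambda(t)=(1+\lambda(\log t))/t$. Induction gives $\lambda\le2$, and hence $\lambda(t)\le3/t$. Thus $w(t)\ge ct^{-3}$ for $t\ge\frac12$, and one more use of the recursion gives
$$w(t)\ge\frac{c}{t\log^3t},\qquad t\ge2.\tag{3.2}$$

For $0\le a<b$ we have $\int_{e^a}^{e^b}w=\frac12\int_a^bw$. So $\overline w$ is finite, and $\overline w(t)=\frac12\overline w(\log t)$ for $t\ge1$. Consequently $(\overline w/w)(t)=t\,(\overline w/w)(\log t)$ for $t\ge1$. Iterating until the argument lies in $(0,1]$, we obtain
$$\overline w(\ell)/w(\ell)\asymp\Lambda(\varepsilon).\tag{3.3}$$

**Lemma 3.2.** *Let $\kappa$ lie in a fixed compact subset of $(0,\infty)$. Let*
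$$\tau_{n+1}=\tau_n+\kappa e^{\tau_n}\zeta_n,\qquad\tau_0=s\ge0,$$
*with independent standard normal $\zeta_n$, and kill the chain at its first negative value. Let $g_s$ be the density of its expected occupation measure on $[0,\infty)$ at times $n\ge1$. Then, for all $t\ge0$ and $R>0$,*
$$g_s(t)\le C(1+s)^4w(t),\qquad\text{and}\qquad g_s(t)\ge c_R\,w(t)\ \text{ if }s\le R.$$

*Proof.* Let $\varphi$ be the standard normal density. The transition density is
$$k(u,t)=\frac{e^{-u}}{\kappa}\,\varphi\Big(\frac{(t-u)e^{-u}}{\kappa}\Big).$$
Since $ue^{-u}\le1$, each step kills the chain with probability at least $c$. Hence $\int g_s\le C$. The identity
$$g_s(t)=k(s,t)+\int_0^\infty g_s(u)k(u,t)\,du$$
then shows that $g_s\le C$.

For large $t$ let $I_t=[\frac12\log t,\,3\log t]$. We have $k(u,t)\le C/t$ for $u\in I_t$, and $k(u,t)\le Ct^{-3}$ for all other $u\ge0$. If $s\in I_t$, then $\log t\le2s$. With (3.2), these bounds give
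$$0\le g_s(t)-\int_{I_t}g_s(u)k(u,t)\,du\le\frac{C(1+s)^4}{t\log^4t}\le C(1+s)^4\frac{w(t)}{\log t}.\tag{3.4}$$

Next substitute $z=(t-u)e^{-u}/\kappa$ on $I_t$. Then
$$k(u,t)\,du=\frac{\varphi(z)\,|dz|}{t-u+1},$$
and the endpoints of the range of $z$ are of order $t^{-2}$ and $t^{1/2}$. Also $|u-\log t|\le|\log z|+C$. Since $\lambda\le6/\log t$ on $I_t$,
$$\frac{w(u)}{w(\log t)}=1+O\Big(\frac{1+|\log z|}{\log t}\Big).$$
As $\int_0^\infty\varphi=\frac12$, it follows that
$$\int_{I_t}w(u)k(u,t)\,du=\frac{w(\log t)}{2t}\Big(1+O\Big(\frac1{\log t}\Big)\Big)=w(t)\Big(1+O\Big(\frac1{\log t}\Big)\Big).\tag{3.5}$$

Take $t_0$ large and put $t_{j+1}=e^{t_j/3}$. Then $I_t\subset[0,t_j]$ for $t\in[t_j,t_{j+1}]$. Let $M_j$ and $m_j$ be the supremum and infimum of $g_s/w$ on $[0,t_j]$. By (3.4) and (3.5),
$$M_{j+1}\le\Big(1+\frac C{\log t_j}\Big)M_j+\frac{C(1+s)^4}{\log t_j},\qquad m_{j+1}\ge\Big(1-\frac C{\log t_j}\Big)m_j.$$
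We have $M_0\le C$. For $s\le R$ we have $m_0\ge c_R$, because $g_s\ge k(s,\cdot)$. Both claims follow from $\sum_j1/\log t_j<\infty$. $\square$

### 3.3 Frequency of long jumps

Define
$$J=\mu\big(B\cap\{\sigma\ge1\}\big),\qquad Q=\int_B\min\{\sigma,\sigma^{-1}\}\,d\mu.$$
Thus $J$ measures the frequency of all jumps of size at least one, and $Q$ the frequency of jumps whose size is comparable to one.

**Proposition 3.3.** *We have $J\asymp\beta\,\overline w(\ell)$ and $Q\asymp\mu(B\cap\{1\le\sigma\le e\})\asymp\beta\,w(\ell)$. In particular, $J/Q\asymp\Lambda(\varepsilon)$, and negligible quantities are $o(Q)$. Moreover,*
$$\int_B(F-L_\varepsilon)\,d\mu\le CQ.\tag{3.6}$$

*Proof.* **Step 1: coupling.** Start the killed chain at $x\in B$ with $s=T(x)\le\ell/2$. Put $\kappa=\frac12|\nabla F(x)|$, which is bounded above and below. Suppose that $n\le\ell^2$, that $X_0,\dots,X_n\in B\cap\{T\le\ell/2\}$, and that $|\xi_j|\le\ell$ for $j<n$. Then $\sigma=\sigma(X_n)\le\varepsilon^{1/2}$ and $|X_n-x|\le\varepsilon^{1/2}\ell^3$. We have
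$$T(X_{n+1})=T(X_n)+\kappa e^{T(X_n)}\Psi(\xi_n),\qquad \Psi(\xi)=\frac{F(X_n+\sigma\xi)-F(X_n)}{\sigma|\nabla F(x)|}.$$

Let $\nu=\nabla F(x)/|\nabla F(x)|$. On $\{|\xi|\le\ell\}$, the function $\Psi$ differs from $\nu\cdot\xi$ by $O(\varepsilon^{1/2}\ell^4)$ in $C^1$ norm. A change of variable along $\nu$ shows that the law of $\Psi(\xi_n)$ is within $O(\varepsilon^{1/2}\ell^5)$ of the standard normal law in total variation. Near $x$, membership in $B$ is equivalent to $T\ge0$. The lifetimes of $(X_n)$ and of the chain $(\tau_n)$ of Lemma 3.2 have uniform geometric tails. Coupling one step at a time, we can therefore arrange that $T(X_n)=\tau_n$ up to and including the first exit from $[0,\ell/2]$, except with probability at most $\varepsilon^{1/3}$.

From a level above $\ell/2$, either chain steps into $[0,2\ell]$ with probability at most $C\ell\varepsilon^{1/2}$. This follows from (3.1) and from $k(u,t)\le Ce^{-u}$. So the two chains make the same visits to $[0,2\ell]$, except with probability $O(\varepsilon^{1/3})$. By the Cauchy–Schwarz inequality, their expected occupation measures on $[0,2\ell]$ differ by $O(\varepsilon^{1/6})$ in total variation.

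We now integrate over $\alpha(dx)$. Lemma 3.1 gives $\alpha\{T>\ell/2\}\le C\beta\varepsilon^c$, $\int(1+T)^4d\alpha\le C\beta$, and $\alpha\{T\le R\}\ge\beta/2$ for a fixed $R$. By Lemma 3.2, every measurable $f$ with $0\le f\le1_{[0,2\ell]}$ satisfies
$$c\beta\int fw-C\beta\varepsilon^c\le\int_Bf(T)\,d\mu\le\int f(T)\,d\alpha+C\beta\int fw+C\beta\varepsilon^c.\tag{3.7}$$
By (3.2), $\varepsilon^c=o(w(\ell))$.

**Step 2: the order of $Q$.** We have $\min\{\sigma,\sigma^{-1}\}=e^{-|T-\ell|}$. The region $T>2\ell$ contributes $O(\beta\varepsilon)$ to $Q$. For $f(t)=e^{-|t-\ell|}1_{[0,2\ell]}(t)$ we have $\int f(T)\,d\alpha\le C\beta\varepsilon^c$ and $\int fw\le Cw(\ell)$. So (3.7) gives $Q\le C\beta w(\ell)$. The choice $f=1_{[\ell,\ell+1]}$ gives
$$eQ\ge\mu(B\cap\{1\le\sigma\le e\})\ge c\beta w(\ell).$$

**Step 3: the order of $J$.** An excursion started at level $s\le\ell/2$ reaches $\{T>\ell/2\}$ with probability at most $C(1+s)^4\overline w(\ell/2)+\varepsilon^{1/3}$. Its expected remaining lifetime is at most $1/p_0$. Hence $J\le C\beta\overline w(\ell/2)$.

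Conversely, (3.7) gives
$$\mu\big(B\cap\{\log(\ell/2)\le T\le\ell/2\}\big)\ge c\beta\big(\overline w(\log(\ell/2))-\overline w(\ell/2)\big)=c\beta\,\overline w(\ell/2).$$
On this set $e^T\ge\ell/2$. By the one-step comparison in Step 1, the next state lies in $B\cap\{T\ge\ell\}$ with probability at least $c$. Stationarity gives $J\ge c\beta\overline w(\ell/2)$. Finally, $\overline w(\ell)\le\overline w(\ell/2)\le\overline w(\log\ell)=2\overline w(\ell)$. The order of $J/Q$ now follows from (3.3).

**Step 4: proof of (3.6).** The function $f=(F-L_\varepsilon)1_B$ is uniformly Lipschitz and has bounded support. Stationarity gives
$$\int f\,d\mu=\int f\,d\alpha+\int_BPf\,d\mu.$$
The first term is $O(\varepsilon\beta)$. On $B$ we have $Pf\le2\varepsilon\ell+C\sigma$ where $\sigma\le1$, and $Pf\le C/\sigma$ where $\sigma\ge1$. The total is at most $C\varepsilon\ell\beta+CQ\le CQ$. $\square$

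### 3.4 The weights of the wells

Let $\varphi_s$ be the density of $N(0,sI_d)$, and define
$$v(y)=\int_S\mu(dx)\int_0^{\sigma(x)^2}\varphi_s(y-x)\,ds.$$
This is a smoothed version of $\sigma^2\mu$. It plays the role of the conductance density of [4], which is constant in $\Omega_-$ for the continuous dynamics.

**Proposition 3.4.** *On each compact subset of an enclosed component of $D_L$ we have $v\asymp Q$. On each compact subset of an outer component we have $v\asymp J$.*

*Proof.* Let $u\in C^2(\mathbb R^d)$, with $\nabla u$ supported in a fixed compact subset of $\Omega_-$. The heat equation gives $\int_S(Pu-u)\,d\mu=\frac12\int v\Delta u$. By stationarity,
$$-\frac12\int v\,\Delta u=\int_B(Pu-u)\,d\mu+\int_{\Omega_+}(Pu-u)\,d\mu.\tag{3.8}$$
By (2.2), the last term is negligible if $\|u\|_\infty\le C$.

**Step 1: a Harnack inequality.** Let $D'\Subset D_L$ be open, so that $\operatorname{dist}(D',B)\ge c$. Taking $u\in C_c^\infty(D')$ in (3.8) gives
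$$-\tfrac12\Delta v=q\ \text{ in }D',\qquad q(y)=\int_{B\cup\Omega_+}p(x,y)\,\mu(dx).$$
For $x\in B$ and $y\in D'$,
$$p(x,y)\le C\sigma^{-d}e^{-c/\sigma^2}\le C\min\{\sigma,\sigma^{-1}\},$$
and $p(x,y)\ge c$ if $1\le\sigma(x)\le e$. The contribution of $\Omega_+$ is negligible. By Proposition 3.3, $q\asymp Q$ in $D'$.

We work with the continuous representative of $v$. Let $K$ be a compact subset of one component of $D_L$. Since $v\ge0$, comparison with a paraboloid on small balls gives $\inf_Kv\ge cQ$. Harnack's inequality for Poisson's equation [6, Chapter 8] gives $\sup_Kv\le C(\inf_Kv+Q)$. Hence
$$cQ\le\inf_Kv\le\sup_Kv\le C\inf_Kv.\tag{3.9}$$

**Step 2: upper bounds.** Fix $\psi\in C^2(\mathbb R)$ with $\psi(z)=1-(1+z)_+^3$ for $z\le1$ and $\psi(z)=0$ for $z\ge2$. For small $\rho\le\rho_1$ put $z=(F-L_\varepsilon)/\rho$. Let $u=\psi(z)$ in $\Omega_-\setminus\mathcal C$ and $u=1$ elsewhere. This function is $C^2$ by the choice of $\rho_1$.

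In $\Omega_-\setminus\mathcal C$, at points where $z\le1$,
$$\Delta u=-6\rho^{-2}(1+z)_+|\nabla F|^2-3\rho^{-1}(1+z)_+^2\Delta F\le-c\rho^{-2}(1+z)_+.$$
The points where $z\ge1$ are at a fixed positive distance from $S$, so the integral of $v$ over them is negligible.

On $B\cap\{\sigma\le1\}$ we have $|Pu-u|\le C_\rho\sigma$. On $B\cap\{\sigma\ge1\}$ we have $Pu\le C$, and $|u|\le C_\rho(F-L_\varepsilon)$ because $\psi(0)=0$. Let
$$E_\rho=\{x\in\Omega_-\setminus\mathcal C:\ L-\rho/3\le F(x)\le L-\rho/6\}.$$
Then (3.8) and (3.6) give
$$\int_{E_\rho}v\le C\rho^2J+C_\rho Q,\tag{3.10}$$
with $C$ independent of $\rho$. Every component of $D_L$ has a boundary point in $\Omega_-$. Following the gradient flow from that point shows that the component meets $E_\rho$ in a set of positive measure. So (3.9) and (3.10) give $v\le CJ$ on compact subsets of $D_L$.

Now let $D$ be an enclosed component, and let $G$ be the component of $D_{L+3\rho_1}$ containing it. There is no critical value in $[L,L+3\rho_1]$. The gradient flow therefore shows that $G$ contains no other component of $D_L$, and so does not meet $\mathcal C$. Since $u$ vanishes near $\partial G$, we can repeat the argument with $u1_G$. This function has compact support, so $P(u1_G)\le C/\sigma$ on $B\cap\{\sigma\ge1\}$, and the term $J$ disappears. We obtain $\int_{E_\rho\cap D}v\le C_\rho Q$. By (3.9), $v\asymp Q$ on compact subsets of $D$.

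**Step 3: the lower bound in outer components.** Let $\chi$ be smooth, equal to $1$ within distance $\rho_0$ of $\Omega_+$, and equal to $0$ beyond distance $2\rho_0$. If $d=1$, use just one of the two half-lines of $\Omega_+$ in this definition. Then $\chi=0$ on $B$.

On $B\cap\{\sigma\le1\}$ we have $P\chi=O(\sigma)$. On $B\cap\{\sigma\ge1\}$ we have $P\chi=\omega+O(1/\sigma)$, where $\omega=1$ if $d\ge2$ and $\omega=\frac12$ if $d=1$. Hence (3.8) gives
$$-\frac12\int v\,\Delta\chi=\omega J+O(Q).\tag{3.11}$$
Since $Q=o(J)$, we have $v\ge cJ$ somewhere on the support of $\Delta\chi$. That support is a compact subset of an outer component, and each outer component arises in this way. Inequality (3.9) completes the proof. $\square$

We can now state the first main result.

**Theorem 3.5 (Loss of enclosed wells).** *Assume (F-a) and (F-b), and let $\varepsilon,\eta\to0$ subject to (L). Let $A$ be an enclosed well and $A'$ an outer well at level $L$. Then the invariant law of (2.1) satisfies*
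$$\frac{\mu(A)}{\mu(A')}\asymp\frac1{\Lambda(\varepsilon)}\,\frac{\pi(A)}{\pi(A')}.$$
*In particular, if $\pi(A)$ and $\pi(A')$ stay bounded away from zero, then $\mu(A)\to0$.*

*Proof.* Let $A\subset D_L$ be any well. Let $A_+$ be its $\varepsilon$-neighborhood, and let $A_-=\{x\in A:\operatorname{dist}(x,\partial A)>\varepsilon\}$. By the definition of $v$,
$$\int_{A_\pm}\sigma^{-2}v=\int_S\mu(dx)\int_0^{\sigma(x)^2}\mathbb E\big[(\sigma^{-2}1_{A_\pm})(x+\sqrt s\,\xi)\big]\,ds.$$
We have $\sigma^{-2}\le e^{C/\varepsilon}$ everywhere. So the points of $S$ outside a fixed small neighborhood of $A$ contribute a negligible amount.

Inside that neighborhood $\sigma(x)\le e^{-c/\varepsilon}$. Hence $|\sqrt s\,\xi|\le\varepsilon^2$ except with negligible probability, and over this distance $\sigma^{-2}$ changes by a factor $1+O(\varepsilon)$. Up to negligible errors, therefore,
$$(1-C\varepsilon)\int_{A_-}\sigma^{-2}v\le\mu(A)\le(1+C\varepsilon)\int_{A_+}\sigma^{-2}v.$$
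Since $A$ is a well, the integral of $\sigma^{-2}$ over $A_+\setminus A_-$ is exponentially smaller than its integral over $A$. Since also $cQ\le v\le C\Lambda Q$ near $A$, we conclude that
$$\mu(A)=(1+o(1))\int_A\sigma^{-2}v.\tag{3.12}$$
Finally, $\sigma^{-2}$ is a constant multiple of $\pi$ in $\Omega_-$. Propositions 3.3 and 3.4 give the result. $\square$

**Remark 3.6.** A bias remains when no well is enclosed. Let $d=1$, and consider an outer component of $D_L$ with inner endpoint $b$. On its compact subsets, $v/J$ is bounded and has second derivative $O(1/\Lambda)$, so its subsequential limits are affine. They vanish at $b$ by (3.10), and their slope has modulus one by (3.11). Thus $v(x)/J\to|x-b|$. Suppose that wells $A_1,A_2$ lie in the two outer components, with unique minimizers $x_1,x_2$. Then (3.12) gives
$$\frac{\mu(A_1)}{\mu(A_2)}\sim\frac{|x_1-b_1|}{|x_2-b_2|}\,\frac{\pi(A_1)}{\pi(A_2)},$$
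where $b_1,b_2$ are the corresponding inner endpoints.

## 4 Step count comparison

Let $A,A'$ be disjoint wells, and fix a tolerance $\theta>1$. Start the chain from an exact sample $X_0\sim\pi$, and put
$$\Sigma_n(f)=\sum_{j<n}f(X_j),\qquad R_n=\frac{\Sigma_n(1_A)/\pi(A)}{\Sigma_n(1_{A'})/\pi(A')}.$$
Thus $R_n$ is the ratio of the empirical odds to the true odds. Let $N^{\rm EM}(\varepsilon,\eta)$ be the least $N$ such that
$$\mathbb P(\theta^{-1}\le R_n\le\theta)\ge\tfrac34\qquad\text{for all }n\ge N.$$
A zero denominator counts as a failure, and $N^{\rm EM}=\infty$ if there is no such $N$.

### 4.1 A lower bound for all small step sizes

**Theorem 4.1.** *Assume (F-a) and (F-b), and let $F_0$ be a regular value of $F$ in $\Omega_-$. Let $A$ be enclosed and $A'$ outer at level $F_0$. Let $H$ be the smallest critical value of $F$ above $F_0$. For every $\delta>0$ there is $\varepsilon_0>0$ such that, for all $\varepsilon,\eta\in(0,\varepsilon_0)$,*
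$$N^{\rm EM}(\varepsilon,\eta)\ge e^{(H-\min F-\delta)/\varepsilon}.$$
*If in addition $\eta\ge e^{-(H-F_0-\delta)/\varepsilon}$, then $N^{\rm EM}(\varepsilon,\eta)=\infty$.*

*Proof.* Near the boundary of an enclosed component, $F$ takes values above $F_0$. So $H$ exists and $H\le\max_{\overline{\Omega_-}}F$. We may assume that $\delta<F_0-\min F$. It suffices to prove both claims along every sequence $\varepsilon,\eta\to0$ for which $F_0+\varepsilon\log(1/\eta)$ has a limit $L\in[F_0,\infty]$.

Suppose first that $L<H$. There is no critical value in $[F_0,L]$. So (L) holds, and by the gradient flow $A$ is still enclosed and $A'$ is still outer at level $L$. By Theorem 3.5 and the ergodic theorem, $R_n$ converges almost surely to a number of order $1/\Lambda(\varepsilon)$. This number is eventually below $\theta^{-1}$, and then $N^{\rm EM}=\infty$. This case also proves the second claim.

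Suppose now that $L\ge H$. With probability tending to one, $F(X_0)\le\min F+\delta/4$. Fix $\rho<\frac12\operatorname{dist}(A,A')$ so small that $F\le\min F+\delta/2$ on the ball of radius $\rho$ about any such point. This ball lies in $\Omega_-$. Until it leaves the ball, the chain is a martingale with
$$\sigma^2\le e^{-(H-\min F-3\delta/4)/\varepsilon}.$$
By Doob's inequality, it stays in the ball for $n=\lceil e^{(H-\min F-\delta)/\varepsilon}\rceil$ steps with probability tending to one. It then misses one of the two wells, so $N^{\rm EM}>n$. $\square$

### 4.2 Sharpness in the radially symmetric setting

We turn to the double well of [4, Section 4], and also allow wells of equal depth. In addition to (F-a) and (F-b), assume:

* **(R)** $F(x)=U(|x|)$ and $\Omega_-=\{|x|<r\}$. There are radii $0<r_g<r_s<r_u<r$ with $U'<0$ on $(0,r_g)\cup(r_s,r_u)$ and $U'>0$ on $(r_g,r_s)\cup(r_u,\infty)$. The energies $F_g=U(r_g)$, $F_u=U(r_u)$ and $H=U(r_s)$ satisfy $F_g\le F_u$ and $U(0)<F_0<H$.

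Let $A,A'\subset\{F<F_0\}$ be fixed closed spherical shells around the spheres $|x|=r_g$ and $|x|=r_u$, not containing the origin. Theorem 4.1 applies and gives the exponent $H-F_g$. This exponent is attained.

**Theorem 4.2.** *Assume (F-a), (F-b) and (R). Let $\delta>0$ and $\eta=e^{-(H-F_0+\delta)/\varepsilon}$. Then $N^{\rm EM}(\varepsilon,\eta)\le e^{(H-F_g+2\delta)/\varepsilon}$ for small $\varepsilon$.*

*Proof.* We use the Poisson equation method, as in [11]. Here $\sigma\le e^{-\delta/(2\varepsilon)}$ everywhere, so every point is tame. Put
$$\sigma_*^2=\min\sigma^2=2\varepsilon e^{-(H-F_g+\delta)/\varepsilon}.$$
Let $n\ge\frac12e^{(H-F_g+2\delta)/\varepsilon}$, so that $m:=n\sigma_*^2\ge\varepsilon e^{\delta/\varepsilon}$. We show that $R_n\to1$ in probability, uniformly over such $n$.

Choose smooth radial functions $0\le\chi\le1_A$ and $0\le\chi'\le1_{A'}$, equal to one near $|x|=r_g$ and $|x|=r_u$ respectively. Put $I=\int\chi\sigma^{-2}$ and $I'=\int\chi'\sigma^{-2}$. Then $I/I'\sim\pi(A)/\pi(A')$ and $I\le C\sigma_*^{-2}$. Let $u$ be the radial solution of
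$$\tfrac12\Delta u=\sigma^{-2}\big(\chi/I-\chi'/I'\big),\qquad u(0)=0.$$
The right side has integral zero and $L^1$ norm $2$. Radial integration shows that $\nabla u$ is supported in a fixed shell in $\Omega_-$, that $|u|+|\nabla u|\le C$, and that $|\nabla^3u|\le\varepsilon^{-C}$. Also $(1_A-\chi)/I\le e^{-c/\varepsilon}\sigma^2$, and likewise for $A'$. Taylor's formula in $\Omega_-$ and (2.2) in $\Omega_+$ now give, for some $c_1>0$,
$$Pu-u=\frac{1_A}{I}-\frac{1_{A'}}{I'}+O(e^{-c_1/\varepsilon}\gamma),\qquad\operatorname{Var}_xu(X_1)\le C\gamma(x).\tag{4.1}$$

Fix $0<a<\frac14\min\{c_1,\delta\}$ and a ball $O\subset A\cap\{F<F_g+a\}$. Lemma 2.1 gives
$$c\,\Sigma_n(\gamma)\le V(X_0)+Ce^{a/\varepsilon}\sigma_*^2\,\Sigma_n(1_O)+M_n,\tag{4.2}$$
where $M_n$ is a centered martingale with $\mathbb EM_n^2\le C\,\mathbb E\Sigma_n(\gamma)$. Since $\pi(V)\le C$, taking expectations gives $\mathbb E\Sigma_n(\gamma)\le Ce^{a/\varepsilon}m$. Thus $M_n$ and the martingale part of $u(X_n)$ both have $L^2$ norm
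$$O\big((e^{a/\varepsilon}m)^{1/2}\big)=o(e^{-a/\varepsilon}m).$$

Since $\Sigma_n(\gamma)\ge m$, inequality (4.2) shows that
$$\Sigma_n(1_A)/I\ge ce^{-a/\varepsilon}m$$
with probability tending to one. Summing (4.1) along the trajectory gives
$$\Sigma_n(1_A)/I-\Sigma_n(1_{A'})/I'=o(e^{-a/\varepsilon}m)$$
in probability. Hence $R_n\to1$. $\square$

### 4.3 The effect of a Metropolis correction

Now use (2.1) as a proposal, and accept a move from $x$ to $y$ with probability
$$\min\Big\{1,\frac{\pi(y)p(y,x)}{\pi(x)p(x,y)}\Big\}.$$
Define $N^{\rm MH}(\varepsilon,\eta)$ for this chain in the same way as $N^{\rm EM}$.

**Theorem 4.3.** *Assume (F-a), (F-b) and (R), and let $\delta>0$. For small $\varepsilon$,*
$$e^{(F_0-F_g-\delta)/\varepsilon}\le\inf_{0<\eta\le1}N^{\rm MH}(\varepsilon,\eta)\le N^{\rm MH}(\varepsilon,\varepsilon)\le\varepsilon^{-6}e^{(F_0-F_g)/\varepsilon}.$$

*Proof.* For the lower bound, we may assume that $\delta<F_0-F_g$. Let $n=\lceil e^{(F_0-F_g-\delta)/\varepsilon}\rceil$. By stationarity and a union bound, the chain stays in $\{F<F_0-\delta/2\}$ for $n$ steps with probability tending to one. On that set $\sigma\le e^{-\delta/(4\varepsilon)}$. So the probability that some proposal crosses the fixed shell $\Omega_-\cap\{F\ge F_0\}$ tends to zero, and the chain misses one of the wells.

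For the upper bound let $\eta=\varepsilon$ and $f=1_A/\pi(A)-1_{A'}/\pi(A')$. The Dirichlet form of the chain is
$$\mathcal E(g)=\frac12\iint(g(x)-g(y))^2\min\{\pi(x)p(x,y),\pi(y)p(y,x)\}\,dx\,dy.$$
We claim that
$$\pi(fg)^2\le\mathcal R\,\mathcal E(g)\quad\text{for all }g\in L^2(\pi),\qquad \mathcal R=C\varepsilon^{-5}e^{(F_0-F_g)/\varepsilon}.\tag{4.3}$$
Averaging $g$ over the orthogonal group preserves $\pi(fg)$ and does not increase $\mathcal E(g)$. So we may take $g$ radial.

Let $b_1<r_s<b_2$ be the two radii at which $\sigma=1$. Let $s_1$ be the inner radius of $A$ and $s_2$ the outer radius of $A'$. On $[s_1,b_1]\cup[b_2,s_2]$ we have $\sigma\le1$. Partition this set into intervals of lengths $h_j\asymp\min\{\sigma,\varepsilon\}$, listed in increasing order, so that $A$ and $A'$ are unions of the corresponding shells. Let $\sigma_j,\pi_j$ be the values of $\sigma,\pi$ at a point of shell $j$, and let $g_j$ be the $\pi$-average of $g$ on that shell.

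On two consecutive shells, $\sigma$ and $\pi$ vary by bounded factors, and the radii differ by $O(\sigma_j)$. This includes the pair on either side of the gap $(b_1,b_2)$, because there $\sigma_j\asymp1$ and $U(b_1)=U(b_2)$. For $x$ in shell $j$, each sphere in shell $j+1$ has area at least $c\sigma_j^{d-1}$ within distance $C\sigma_j$ of $x$. For such pairs $(x,y)$, the minimum in $\mathcal E$ is at least $c\pi_j\sigma_j^{-d}$. Jensen's inequality gives
$$\mathcal E(g)\ge c\sum_j\frac{\pi_jh_j^2}{\sigma_j}(g_j-g_{j+1})^2.$$
We have $\sigma_j/h_j\le C/\varepsilon$. Since $Z\le Ce^{-F_g/\varepsilon}$, we also have $\pi_j\sigma_j^2\ge c\varepsilon^2e^{-(F_0-F_g)/\varepsilon}$. Therefore
$$\sum_j\frac{\sigma_j}{\pi_jh_j^2}=\sum_j\frac{h_j(\sigma_j/h_j)^3}{\pi_j\sigma_j^2}\le C\varepsilon^{-5}e^{(F_0-F_g)/\varepsilon}.$$
Since $|\pi(fg)|\le\sum_j|g_j-g_{j+1}|$, the Cauchy–Schwarz inequality proves (4.3).

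We finish with the standard variance bound for reversible chains [8]. Let $\nu_f$ be the spectral measure of $f$ for the Metropolis kernel. Inequality (4.3) says that $\int(1-z)^{-1}\nu_f(dz)\le\mathcal R$. Hence
$$\mathbb E\,\Sigma_n(f)^2=\int\sum_{i,j<n}z^{|i-j|}\,\nu_f(dz)\le\int\frac{4n}{1-z}\,\nu_f(dz)\le4n\mathcal R.$$
So $\Sigma_n(f)/n\to0$ in probability, uniformly for $n\ge\frac12\varepsilon^{-6}e^{(F_0-F_g)/\varepsilon}$. Moreover $\pi(A\cup A')\to1$, so $\Sigma_n(1_{A\cup A'})/n\to1$ by stationarity. Together these imply that $\Sigma_n(1_A)/(n\pi(A))$ and $\Sigma_n(1_{A'})/(n\pi(A'))$ both tend to one. Thus $R_n\to1$. $\square$

**Corollary 4.4.** *Assume (F-a), (F-b) and (R). Taking infima over all step-size rules $\eta(\varepsilon)\to0$,*
$$\inf_{\eta(\cdot)}\limsup_{\varepsilon\to0}\varepsilon\log N^{\rm EM}=H-F_g,\qquad \inf_{\eta(\cdot)}\limsup_{\varepsilon\to0}\varepsilon\log N^{\rm MH}=F_0-F_g.$$

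## 5 Concluding remarks

For the radial double wells in (R), the fixed-step Euler–Maruyama hybrid sampler recovers the weights of the wells only if its step size resolves the saddle on the exponential scale. It then needs the Arrhenius number of steps. The Metropolis version pays only for the switching level, so the two schemes are exponentially separated at constant accuracy. The separation $H-F_0$ can be made arbitrarily large by raising the saddle.

The lower bound concerns the weights of the wells. It does not assert that the first passage from one well to the other is slow, and it does not apply to time-change implementations such as those in [2, 3]. The dimension and the interface are fixed throughout.

We have not treated the case in which the resolved level $L$ is a critical value. This is why Theorem 4.1 uses the first critical value above $F_0$, and why (R) requires $U(0)<F_0$. Near a critical point the coefficient $\kappa$ of the cascade degenerates, and it would be interesting to know what replaces the factor $\Lambda(\varepsilon)$ there.
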